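# A short proof of the convergence theorem of global stochastic approximation

Claude

*Autonomous unpublished manuscript*

CONTENTS

1. Background. Statement of the problem
2. The process and its transition function
3. The theorem on convergence in distribution
4. Two counterexamples

References

## 1. Background. Statement of the problem

Suppose that a function $F$ on an abstract measure space $(\mathfrak X,\mathfrak B,\mu)$ is to be maximized, and that its values can be measured only with random error. In the *global stochastic approximation process* of Zieliński [9], the current point $x$ is compared with a candidate drawn from a distribution $Q_x$, and the point with the larger measurement is kept. The fundamental theorem of [9] (Theorem 1 there) concerns the following problem:

(P) *Assuming that $\inf_x Q_x(A)>0$ for each set $A$ of positive measure, show that the distribution of the process converges, uniformly over sets, to a limit independent of the starting point.*

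The *difficulty* is that the lower bound may depend on $A$ in an arbitrary way. If $Q_x\geqslant\alpha\mu$ with a single $\alpha>0$, one can use Doeblin's brief minorization argument (see Roberts and Rosenthal [7], Theorem 8). Under the hypothesis of (P), however, the transition probabilities need not have any non-zero common minorant.

*Earlier work* offers two approaches. The first is Markov's method of contracting upper and lower bounds (see Doob [2], Veretennikov [8]). It is applied in [9] to a single step of the process, by means of a Hahn decomposition for each pair of starting points. The contraction constant obtained there depends on the pair but is then used uniformly in it. We shall see that a uniform one-step constant need not exist.

The second approach is the general theory of chains which satisfy Doeblin's condition or are uniformly recurrent (Doob [2], Chapter V; Orey [5]; Meyn and Tweedie [4], Chapter 16). It is strong enough for (P), but it goes through transition densities, small sets and cyclic decompositions. The recent direct treatment by Forré [3] avoids small sets, but it takes an invariant distribution as given, whereas here one has to be constructed.

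Our proof replaces this theory by one observation: after *two* steps, all sets of at least half the measure share a single lower bound. The proof uses no Hahn decomposition, densities or coupling, and no convergence theorem for Markov chains. Its last part combines Markov's nested bounds with the halving of the range familiar from De Giorgi's regularity argument [1]. A gain of uniformity under composition is also known for strong Feller kernels (see Revuz [6], Chapter 1). We know of no source for the two-step argument given here, and we claim only the proof, not a new fact about Markov chains.

One *assumption* has to be made explicit. The proof in [9] tacitly uses $F\leqslant\operatorname{ess\,sup}F$ at every point, and without some condition of this kind the statement is false. We work under the weaker condition (H) of Section 2.

We obtain:

1° the solution of (P) under (H), with a geometric rate uniform in the starting point (Theorem 1);

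2° an example in which one-step contraction fails (Section 4.1);

3° the necessity of (H), if the conclusion is to hold for every family $\{Q_x\}$ admitted in (P) (Theorem 2).

The proof of 1° does not depend on 2° or 3°.

## 2. The process and its transition function

Let $(\mathfrak X,\mathfrak B,\mu)$ be a measure space with $\mu\neq0$. Nothing further is required of $\mathfrak B$, and all sets below belong to it. Let $F$ be a real measurable function for which $F_0=\operatorname{ess\,sup}F$ is finite. A measurement at $x$ equals $F(x)$ plus an error. The errors are independent and have a common continuous distribution function $G$.

For two such errors $\eta,\eta'$ put
$$H(u)=\Pr\{\eta'-\eta>u\},\qquad H(+\infty)=0 .$$
The variable $\eta'-\eta$ is symmetric and has no atoms. Hence $H$ is continuous and non-increasing, and $H(0)=\frac12$. A candidate $t$ wins against $x$ with probability
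$$r(x,t)=H\big(F(x)-F(t)\big).$$

Candidates are drawn from probability distributions $Q_x$ such that $x\mapsto Q_x(S)$ is measurable for each $S$. The process is the Markov chain with transition function
$$P(x,S)=1_S(x)\int[1-r(x,t)]\,Q_x(dt)+\int_S r(x,t)\,Q_x(dt), \tag{1}$$
as in formulas (2) and (3) of [9]. Its iterates are
$$P_0(x,S)=1_S(x),\qquad P_{n+1}(x,S)=\int P(x,dy)\,P_n(y,S).$$

We assume:

(H) *The number $d=\sup F-F_0\in[0,+\infty]$ satisfies $H(d)>0$.*

If $F\leqslant F_0$ everywhere, then $d=0$ and (H) holds automatically. This is the case treated in [9], where it is needed for the inequality $F(x)-\delta\leqslant F(t)$ for all $x,t\in\{F\geqslant F_0-\delta\}$.

## 3. The theorem on convergence in distribution

DEFINITION 1 (after [9]). We say that $\{Q_x\}$ *uniformly dominates* $\mu$ if each set $A$ admits a number $\alpha_A>0$ with $\inf_xQ_x(A)\geqslant\alpha_A\,\mu(A)$.

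Taking $A=\mathfrak X$ shows that $\mu$ is then finite.

THEOREM 1. *Let* (H) *hold and let $\{Q_x\}$ uniformly dominate $\mu$. Then there are a probability distribution $\overline P$ and a number $\theta\in(0,1)$ such that*
$$|P_n(x,S)-\overline P(S)|\leqslant\theta^{\,n-1}\qquad\text{for all }x\in\mathfrak X,\ S\in\mathfrak B,\ n\geqslant1. \tag{2}$$

Proof. **1.** Choose $\delta>0$ with $c=H(d+\delta)>0$, and put $C=\{F>F_0-\delta\}$. Then $\mu(C)>0$, so $\nu(A)=\mu(A\cap C)/\mu(C)$ is a probability distribution. For $t\in C$ and every $x$ we have $r(x,t)\geqslant c$, and (1) gives $P(x,A)\geqslant c\,Q_x(A\cap C)$. Therefore

(a) *$\inf_xP(x,A)>0$ whenever $\nu(A)>0$.*

**2.** We deduce that

(b) *there is an $\varepsilon\in(0,1]$ such that $P_2(x,S)\geqslant\varepsilon$ for all $x$ and all $S$ with $\nu(S)\geqslant\frac12$.*

Suppose instead that $P_2(x_k,S_k)\to0$ for some points $x_k$ and sets $S_k$ with $\nu(S_k)\geqslant\frac12$. Consider the measurable function
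$$g(z)=\inf_kP(z,S_k).$$
For every $u>0$,
$$u\,P\big(x_k,\{g\geqslant u\}\big)\leqslant\int P(x_k,dz)\,P(z,S_k)=P_2(x_k,S_k)\to0,$$
so $\nu\{g\geqslant u\}=0$ by (a). Thus $g$ vanishes $\nu$-almost everywhere, and in particular at some point $z$.

Among the sets $S_k$ we can therefore choose $T_1,T_2,\ldots$ with $P(z,T_j)\leqslant2^{-j}$. The set $T=\bigcap_i\bigcup_{j\geqslant i}T_j$ then has $P(z,T)=0$ and $\nu(T)\geqslant\frac12$. This contradicts (a) and proves (b).

**3.** Fix $S$. Let $[m_n,M_n]$ be the smallest closed interval containing the values of $P_n(\cdot,S)$, and let $l_n$ be its length. These intervals are nested, because $P_{n+1}(x,S)$ is an average of values of $P_n(\cdot,S)$.

On a set of $\nu$-measure at least $\frac12$, the function $P_n(\cdot,S)$ stays in one half of $[m_n,M_n]$. Integrate it against $P_2(x,\cdot)$ and apply (b) to that set. For the upper half this gives $m_{n+2}\geqslant m_n+\varepsilon l_n/2$, and for the lower half it gives $M_{n+2}\leqslant M_n-\varepsilon l_n/2$. In either case
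$$l_{n+2}\leqslant(1-\varepsilon/2)\,l_n .$$
Since $l_0,l_1\leqslant1$, it follows that $l_n\leqslant\theta^{\,n-1}$ with $\theta=(1-\varepsilon/2)^{1/2}$. The intervals therefore shrink to a point $\overline P(S)$, which satisfies (2).

The limit $\overline P$ is non-negative and finitely additive, and $\overline P(\mathfrak X)=1$. If $A_j\downarrow\emptyset$, then (2) gives $\limsup_j\overline P(A_j)\leqslant\theta^{\,n-1}$ for every $n$. Hence $\overline P$ is countably additive. ■

Letting $n\to\infty$ in $P_{n+1}(x,S)=\int P_n(x,dy)P(y,S)$ shows that $\overline P$ is invariant. Integrating (2) in $x$ gives the same estimate for any initial distribution, so there is no other invariant distribution. The estimate has exactly the form used in Section 4.2 of [9], although the proof gives no numerical value for $\theta$.

## 4. Two counterexamples

**4.1. One step is not enough.** Let $\mathfrak X=(0,1]$ with Lebesgue measure $\mu$, let $F(x)=x$, and let $G$ be any continuous error distribution. Let $\rho_k(t)=(-1)^{\lfloor2^kt\rfloor}$, $k\geqslant1$, be the Rademacher functions. Define
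$$Q_x(dt)=\Big[1+\Big(1-\frac1k\Big)\rho_k(x)\rho_k(t)\Big]dt,\qquad\text{where }k=\lfloor1/x\rfloor .$$

This family uniformly dominates $\mu$. Indeed, let $\mu(A)>0$. We have both
$$Q_x(A)\geqslant\frac{\mu(A)}k\qquad\text{and}\qquad Q_x(A)\geqslant\mu(A)-\Big|\int_A\rho_k\,d\mu\Big| .$$
The $\rho_k$ are orthonormal, so by Bessel's inequality there is a $K\geqslant2$ such that $|\int_A\rho_k\,d\mu|\leqslant\mu(A)/2$ for all $k>K$. We may then take $\alpha_A=1/K$. Thus Theorem 1 applies.

For $k\geqslant5$ the interval $(\frac1{k+1},\frac1k]$ is longer than $2^{-k}$. It therefore contains a point $x$ in $S=\{\rho_k=1\}$ and a point $y$ outside $S$. By (1),
$$P(x,\mathfrak X\setminus S)\leqslant Q_x(\mathfrak X\setminus S)=\frac1{2k},\qquad P(y,S)\leqslant Q_y(S)=\frac1{2k}.$$
As $k$ is arbitrary,
$$\sup_{x,y,S}\,[P(x,S)-P(y,S)]=1 .$$
So the uniform one-step bound asserted in the proof of Theorem 1 of [9] fails here. Moreover, a measure lying below all the $P(x,\cdot)$ has mass at most $1/k$ for every $k\geqslant5$, and hence is zero. The one-step minorization argument is therefore unavailable as well.

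**4.2. Condition (H) cannot be weakened.** Take $\mathfrak X=[0,1]$, let $Q_x\equiv\mu$ be Lebesgue measure, and let the errors be uniform on $[-1,1]$. Put $F(x)=x$ for $x>0$ and $F(0)=3$. The printed assumptions of Theorem 1 of [9] are satisfied. Yet the process started at $0$ never moves, while the process started elsewhere almost surely never reaches $0$. A similar obstruction arises whenever (H) fails.

THEOREM 2. *Let $\mu$ be finite, and let $F$ and $G$ be as in Section 2, except that $H(d)=0$. Then there is a family $\{Q_x\}$ uniformly dominating $\mu$ for which the distributions $P_n(x,\cdot)$ have no limit common to all $x$.*

Proof. We may assume $\mu(\mathfrak X)=1$. Since $H(0)=\frac12$, we have $d>0$, and $D=\{F>F_0\}$ is a non-empty $\mu$-null set. We shall take $Q_y=\mu$ for $y\notin D$, so that $P_n(y,D)=0$ for these $y$ and all $n$. It suffices to arrange that $P_n(x_1,D)\geqslant\frac12$ for some $x_1$ and all $n$.

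Put $h(x)=H(F(x)-F_0)$, and note that $r(x,t)\leqslant h(x)$ for $t\notin D$. If $F$ attains its supremum at a point $x_1$, take $Q_x\equiv\mu$. Then $x_1\in D$ and $h(x_1)=0$, so the process never leaves $x_1$.

Otherwise, since $H(u)\to0$ as $u\uparrow d$, we can choose points $x_k\in D$ with $F(x_k)$ strictly increasing and $h(x_k)\leqslant2^{-k-2}$. Writing $\delta_x$ for the unit mass at $x$, put
$$Q_x=\begin{cases}\frac12(\mu+\delta_{x_{k+1}})&\text{if }F(x)=F(x_k)\text{ for some }k\geqslant1,\\[2pt] \mu&\text{otherwise.}\end{cases}$$
This family is measurable in $x$, and $Q_x\geqslant\mu/2$.

From $x_k$ the process moves to $x_{k+1}$ with probability at least $\frac14$, leaves $D$ with probability at most $h(x_k)/2$, and otherwise stays where it is. Its first move away from $x_k$ therefore leaves $D$ with probability at most $2h(x_k)$. Starting from $x_1$, the probability of ever leaving $D$ is at most $\sum_k2h(x_k)\leqslant\frac12$. ■

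If no $Q_x$ charges the null set $\{F>F_0\}$, for instance if all $Q_x\ll\mu$, that set can simply be deleted from $\mathfrak X$. For such a uniformly dominating family, Theorem 1 gives (2) at every starting point with $F(x)\leqslant F_0$, whether or not (H) holds on the original space.

## References

[1] E. De Giorgi, *Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari*, Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat. (3) 3 (1957), pp. 25–43.

[2] J. L. Doob, *Stochastic processes*, Wiley, New York 1953.

[3] P. Forré, *A direct route to Markov chain convergence via asymptotic equivalence with the target*, arXiv:2608.03353 (2026).

[4] S. P. Meyn and R. L. Tweedie, *Markov chains and stochastic stability*, Springer, London 1993.

[5] S. Orey, *Lecture notes on limit theorems for Markov chain transition probabilities*, Van Nostrand Reinhold, London 1971.

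[6] D. Revuz, *Markov chains*, 2nd ed., North-Holland, Amsterdam 1984.

[7] G. O. Roberts and J. S. Rosenthal, *General state space Markov chains and MCMC algorithms*, Probab. Surveys 1 (2004), pp. 20–71.

[8] A. Yu. Veretennikov, *Ergodic Markov processes and Poisson equations (lecture notes)*, arXiv:1610.09661 (2016).

[9] R. Zieliński, *Global stochastic approximation*, Dissertationes Math. (Rozprawy Mat.) 142, PWN, Warszawa 1977.
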